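\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Eb}{\overline{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A quadratic law for the energy of learning\\ random patterns with noisy synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A threshold neuron is shown $p$ independent random binary patterns of fixed mean activity, one at a time, and must learn a prescribed response to each. Changing a synapse, or any other variable that is kept between presentations, costs energy. We ask for the least total energy over all learning rules, local or not.

For changes with Gaussian noise and quadratic cost, it is proved that a rule which beats the best constant response by a fixed fraction of the patterns needs an energy at least of order $p^2$. This holds for any number of synapses, hidden variables and learning cycles, and no margin is assumed. Given a sufficiently large multiple of $p$ synapses, an error-driven Hebb rule stores all patterns, with high probability, at this order of energy. For quantised changes, with polynomially many variables and steps, the corresponding optimum is of order $p^2/\ln p$.

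Both lower bounds follow from one fact: the history of the neuron must contain of the order of $p^2$ bits about the patterns. If the aim is a given mean stability, the responses are balanced and the synapses far outnumber the patterns, the least amount of information is found with its exact constant. It is attained by Hebb rules.
\end{abstract}

\section{Introduction}

This article is about the amount of energy that a neuron has to spend on its synapses in order to store a collection of patterns.

Hebb's postulate \cite{hebb} gives the direction in which a synapse changes, and leaves the size of the change open. Heerema and van Leeuwen \cite{hvl} proposed to fix the rule by economy. They assumed that every change of a synapse costs energy, expanded the cost to second order, and determined the cheapest way to store the pattern currently presented. The outcome is a rule of Hebbian form.

Their minimisation concerns a single learning step. An organism pays for all steps together, including those that repair what later patterns have erased. Some quite different rule, which uses hidden variables, waits for favourable moments or touches only a few well-chosen synapses, might be far cheaper in total. There seems to be much room for this. The $p$ responses amount to only $p$ bits, whereas Hebbian learning makes of the order of $p^2$ changes or more.

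We show that, for noisy synapses, no rule can gain more than a constant factor. The least mean energy with which a neuron can store $p$ random patterns is
\begin{equation}
\label{main}
\Eb_{\min}\asymp c\,\sigma^2p^2 .
\end{equation}
Here $cu^2$ is the cost of inducing a change $u$, and $\sigma^2$ is the variance of the Gaussian noise that accompanies a change. The sign $\asymp$ means equality up to factors independent of $p$. It is assumed that the patterns are presented one at a time, that each of the two responses is required for a fixed fraction of them, and, for the upper bound, that there are at least a certain constant times $p$ synapses. The cost of one memory is thus proportional to the number of memories with which it shares the neuron.

The lower bound in (\ref{main}) is our main result. It allows any number of synapses, hidden variables and learning cycles, and arbitrary computations inside the neuron. It does not even require storage to succeed: with balanced responses, getting $51$ per cent of the patterns right already costs an energy of order $p^2$. It remains true if the response is computed from a fixed number of threshold units, for instance dendritic branches.

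The model is defined in section~\ref{model}. In section~\ref{information} we bound the energy from below by the information $I$ which the history of the neuron contains about the patterns. In section~\ref{hebb} we find the least $I$ that produces a given mean stability, for balanced responses and many synapses. The minimum is attained by Hebb rules. For sparse patterns the minimising rule acts almost only at synapses with an active pre-synaptic neuron, which is the asymmetry advocated in \cite{hvl}.

A neuron can respond correctly with stabilities that are arbitrarily small, so this does not yet prove (\ref{main}). The general lower bound is the subject of section~\ref{general}, with three lemmas proved in the appendices. Section~\ref{upper} gives matching rules. In section~\ref{local} we turn to a whole network with quantised synapses. There the requirement that every neuron learns by itself turns out to cost a factor of at least $p$, up to logarithms.

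The total cost of particular rules has been studied by Li and van Rossum \cite{li}. They found that the perceptron rule moves the weights much further than the distance between their initial and final values, and proposed a remedy, synaptic caching; see \cite{pache} for a review of such remedies. The bounds known to us that cover all rules are linear in $p$. Goldt and Seifert \cite{goldt} bound the entropy production by the information acquired about the responses, which is at most $p\ln2$. The information-theoretic bound on overfitting \cite{xu} likewise forces $I$ to be only of order $p$.

Quadratic bounds occur in neighbouring problems. Dagan, Kur and Shamir \cite{dks} showed that separating certain specially constructed data in a single cycle requires quadratic memory. Lower bounds are also known for computing majorities of distributed or streamed bits \cite{vww,bgw}. Here the number of cycles is unlimited, the data are purely random, and any weight vector that does better than chance is accepted.

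Three limitations should be kept in mind. The patterns have independent entries and a fixed mean activity. The energy is a metabolic cost in the sense of \cite{hvl,li}, and nothing is claimed about thermodynamic heat. Finally, the constant obtained in section~\ref{general}, unlike that of section~\ref{hebb}, is very small and has not been optimised.

\section{Neuron model and learning processes}
\label{model}

\paragraph{Neuron}
A neuron with weights $w\in\mathbb R^N$ and threshold $\theta$ fires in response to $x\in\{0,1\}^N$ if $w\cdot x>\theta$. The patterns $\xi^1,\dots,\xi^p$ have independent entries, equal to $1$ with probability $a$, where $0<a\le1/2$. We write $\av{f}$ for the average of $f(x)$ over a fresh pattern $x$ with this law, and $|w|$ for the Euclidean norm.

Pattern $\mu$ has a fixed target, $s_\mu=1$ (fire) or $s_\mu=-1$ (do not fire). Its stability coefficient is
\begin{equation}
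\gamma^\mu=s_\mu(w\cdot\xi^\mu-\theta).
\end{equation}
An error is a pattern whose response differs from its target. Let $p_+$ and $p_-$ be the numbers of positive and negative targets. The better of the two constant responses makes $\min(p_+,p_-)$ errors.

\paragraph{Learning processes}
The neuron has $M$ modifiable variables. They comprise the modifiable weights and everything else that is kept from one presentation to the next. Learning takes $T$ steps, and $\Delta_t\in\mathbb R^M$ is the change of the variables in step $t$. The \emph{record} is
\[
R_t=(R_0,\Delta_1,\dots,\Delta_t),
\]
where $R_0$ contains the initial state and any random numbers independent of the patterns. We impose three conditions.
\begin{enumerate}
\item The index $\mu_t$ of the pattern presented in step $t$ is determined by $R_{t-1}$.
\item The law of $\Delta_t$, given $R_{t-1}$ and all patterns, depends only on $R_{t-1}$ and $\xi^{\mu_t}$.
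\item The final $w$ and $\theta$ are determined by $R_T$.
\end{enumerate}
The targets may be used freely. A rule may consult its entire past, and the final weights may be any function of it. This generosity only strengthens the lower bounds.

\paragraph{Energy}
For perfectly precise real variables a quadratic cost has no positive minimum, because all weights and the threshold can be scaled down at will. Some limit on resolution is needed. We consider the two usual ones.

For \emph{noisy variables}, a set $V_t$ of variables, determined by $R_{t-1}$, is plastic in step $t$, and the others stay fixed. The rule induces changes $u_{tj}$, which are functions of $R_{t-1}$ and $\xi^{\mu_t}$. The actual changes and the energy are
\begin{equation}
\label{noisy}
\Delta_{tj}=u_{tj}+\sigma g_{tj}\quad(j\in V_t),\qquad
E=c\sum_t\sum_{j\in V_t}u_{tj}^2 ,
\end{equation}
with independent standard Gaussian $g_{tj}$.

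For \emph{quantised variables}, the changes are integers and
\begin{equation}
\label{quant}
E=c\sum_{t,j}\Delta_{tj}^2\qquad\text{or}\qquad E=c\sum_{t,j}|\Delta_{tj}| .
\end{equation}
The first cost is that of \cite{hvl} and the second that of \cite{li}. All our statements on quantised variables hold for both. We write $\Eb=\Ex E$ for the mean energy.

\section{Energy and information}
\label{information}

Let $I$ be the mutual information, in natural units, between $(\xi^1,\dots,\xi^p)$ and $R_T$.

For noisy variables, expand $I$ by the chain rule. Step $t$ contributes at most the mean relative entropy of the law (\ref{noisy}) with respect to the same law with $u_t=0$. This is $\Ex|u_t|^2/2\sigma^2$. Hence
\begin{equation}
\label{EI-noisy}
\Eb\ge2c\sigma^2I .
\end{equation}
For quantised variables, $I$ is at most the entropy of the $MT$ integers $\Delta_{tj}$. An integer $\Delta$ has entropy at most $\beta\,\Ex|\Delta|+\ln\sum_ne^{-\beta|n|}$ for every $\beta>0$. If $e^\beta=3MT$, the sum is at most $1+1/MT$. Hence
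\begin{equation}
\label{EI-quant}
\Eb\ge c\,\frac{I-1}{\ln(3MT)} .
\end{equation}

It remains to bound $I$, and for this we use only conditions 1--3. By Bayes' formula, step $t$ multiplies the conditional law of the patterns by a function of $\xi^{\mu_t}$ alone. The patterns therefore remain independent given $R_t$; this is the rectangle property of communication complexity. Let $\varphi^\mu_t(x)$ be the conditional density of $\xi^\mu$ with respect to the law of a fresh pattern. Then
\begin{equation}
\label{Isum}
I=\sum_\mu I_\mu,\qquad I_\mu=\Ex\av{\varphi^\mu_T\ln\varphi^\mu_T},
\end{equation}
and $I_\mu$ is the mutual information between $\xi^\mu$ and $R_T$.

Call a bounded martingale with respect to $R_t$ a \emph{$\mu$-martingale} if it does not change in steps with $\mu_t\ne\mu$. For each $x$, the density $\varphi^\mu_t(x)$ is one, with initial value $1$. In a product of $\mu$-martingales with distinct $\mu$, at most one factor changes in each step, and which one is known beforehand. The product is therefore a martingale. If $Z_\mu$ is the final value of a $\mu$-martingale that starts at zero, it follows that
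\begin{equation}
\label{orth}
\Ex\prod_{\mu\in P}Z_\mu=0\qquad\text{for every non-empty }P\subseteq\{1,\dots,p\}.
\end{equation}
This identity is the source of the extra factor $p$. It fails for a learner that sees all patterns at once.

\section{Hebb rules as optimal rules}
\label{hebb}

In this section the targets are balanced, $\sum_\mu s_\mu=0$. We measure the stabilities in units of the standard deviation of $w\cdot x$ and take their mean,
\begin{equation}
\Gamma=\frac1p\sum_\mu\frac{\gamma^\mu}{\sqrt{a(1-a)}\,|w|},
\end{equation}
with $\Gamma=0$ if $w=0$. Put
\begin{equation}
\lambda(a)=\frac{a(1-a)}{1-2a}\ln\frac{1-a}{a},\qquad\lambda(1/2)=1/2 .
\end{equation}

\begin{theorem}
\label{th-hebb}
For balanced targets, every learning process satisfies
\begin{equation}
\label{sharp}
I\ge\lambda(a)\,(\Ex\Gamma)^2p^2 .
\end{equation}
Fix $a$ and $\kappa>0$, and let $p\to\infty$ and $N/p\to\infty$. One cycle of the Hebb rule \eqref{hebb-sym} if $a=1/2$, or \eqref{hebb-sparse} if $a<1/2$, gives $\Ex\Gamma\to\kappa$ and $I=(1+o(1))\lambda(a)\kappa^2p^2$. For $a=1/2$ and noisy variables, the least mean energy that gives $\Ex\Gamma\ge\kappa$ is $(1+o(1))\,c\sigma^2\kappa^2p^2$.
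\end{theorem}

\subsection{Lower bound}

Let $z^\mu_j=(\xi^\mu_j-a)/\sqrt{a(1-a)}$ and $\hat w=w/|w|$, with $\hat w=0$ if $w=0$. Since the targets are balanced, $p\Gamma=\hat w\cdot\sum_\mu s_\mu z^\mu$. Define
\[
m^\mu=\Ex[z^\mu\mid R_T],\qquad S=\sum_\mu s_\mu m^\mu .
\]
The vector $m^\mu$ is the trace that pattern $\mu$ has left in the record. As $\hat w$ is a function of the record,
\begin{equation}
\label{GS}
p\,\Ex\Gamma=\Ex[\hat w\cdot S].
\end{equation}
By (\ref{orth}), different traces are uncorrelated. Therefore
\begin{equation}
\label{pyth}
p^2(\Ex\Gamma)^2\le\Ex|S|^2=\sum_\mu\Ex|m^\mu|^2 .
\end{equation}

The relative entropy of a bit with mean $a'$ with respect to a bit with mean $a$ is at least $\lambda(a)(a'-a)^2/[a(1-a)]$. This is the refinement of Pinsker's inequality in \cite{ow}. Relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals. Thus $I_\mu\ge\lambda(a)\Ex|m^\mu|^2$. Together with (\ref{Isum}) and (\ref{pyth}) this proves (\ref{sharp}).

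\subsection{Rules that attain the bound}

Both rules start from $w=0$ and present each pattern once.

For $a=1/2$, let all $N$ weights be plastic noisy variables, and induce the changes
\begin{equation}
\label{hebb-sym}
u_j=\sigma\eta\,s_\mu(2\xi^\mu_j-1),\qquad\eta=\kappa\sqrt{p/N}\to0 .
\end{equation}
The energy is $c\sigma^2\kappa^2p^2$, so $I\le\kappa^2p^2/2$ by (\ref{EI-noisy}). Bayes' formula gives $s_\mu m^\mu_j=\tanh(\eta\Delta_{\mu j}/\sigma)$. The $\Delta_{\mu j}$ are independent and symmetric, and $|\tanh y-y|\le|y|^3$. Hence $\Ex|S-\eta w/\sigma|^2=O(Np\eta^6)$. The $w_j$ are independent and identically distributed with bounded kurtosis, so $\Ex|w|=(1+o(1))\sigma\sqrt{Np}$. Now (\ref{GS}) gives $\Ex\Gamma\to\kappa$. By (\ref{EI-noisy}) and (\ref{sharp}), both the information and the energy are asymptotically minimal.

For $a<1/2$ we use a stochastic rule, of the kind studied in \cite{amit}. Independently for all $j$ and $\mu$, let
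\begin{equation}
\label{hebb-sparse}
\Delta w_j=s_\mu e^\mu_j,\qquad e^\mu_j\in\{0,1\},\qquad
\Pr(e^\mu_j=1\mid\xi^\mu_j)=
\begin{cases}\rho(1-a)/a,&\xi^\mu_j=1,\\ \rho a/(1-a),&\xi^\mu_j=0,\end{cases}
\end{equation}
where $\rho=\kappa^2a(1-a)p/[(1-2a)^2N]\to0$. A change has probability $\rho$. The conditional probability of $\xi^\mu_j=1$ is $1-a$ after a change, and $a-\rho(1-2a)/(1-\rho)$ otherwise. It follows that
\[
I=Np\Bigl[\rho(1-2a)\ln\frac{1-a}{a}+O(\rho^2)\Bigr]=(1+o(1))\lambda(a)\kappa^2p^2 .
\]
It also follows that $m^\mu_j=r(e^\mu_j-\rho)$ with $r=(1-2a)/[(1-\rho)\sqrt{a(1-a)}]$, so that $S=rw$. The $w_j$ are independent, with mean zero, variance $p\rho(1-\rho)$ and fourth moment at most $3(p\rho)^2+p\rho$. Since $N$ and $Np\rho$ tend to infinity, $\Ex|w|=(1+o(1))\sqrt{Np\rho}$. Equation (\ref{GS}) again gives $\Ex\Gamma\to\kappa$. This proves theorem~\ref{th-hebb}.

Two remarks are in order. First, let $\vartheta$ be the angle between $w$ and $S$. The Cauchy--Schwarz inequality in (\ref{GS}) gives $\Ex\cos^2\vartheta\ge\lambda(a)(\Ex\Gamma)^2p^2/I$. So \emph{every} process that nearly attains (\ref{sharp}) ends with weights nearly parallel to the Hebb sum of its traces. Second, in (\ref{hebb-sparse}) a fraction $1-a$ of the changes occurs at synapses with an active input. For small $a$ this is a stochastic version of the rule $\Delta w_j\propto s_\mu\xi^\mu_j$ singled out in \cite{hvl}.

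The use of conditional means as martingales is familiar in communication complexity, see \cite{gstw}. A gain related to (\ref{pyth}) is known for averages of independently trained models \cite{barnes}.

\section{Storage without a margin}
\label{general}

Theorem~\ref{th-hebb} leaves a way out. A rule might place nearly all potentials just on the correct side of the threshold, so that there are no errors although $\Gamma$ is close to zero. We now exclude this. We also allow the final response to be any Boolean function of $k$ threshold units, where the function and the weights and thresholds of all units are determined by $R_T$. The ordinary neuron is the case $k=1$.

\begin{theorem}
\label{th-main}
For every $0<a\le1/2$, $0<\epsilon<1$ and $k\ge1$ there is a $b>0$ with the following property. Let $p\ge1/b$, and let $N$, $M$, $T$ and the targets be arbitrary. If a learning process with $k$ threshold units makes on average fewer than $\min(p_+,p_-)-\epsilon p$ errors, then
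\begin{equation}
I>bp^2 .
\end{equation}
Consequently $\Eb\ge2bc\sigma^2p^2$ for noisy variables, and $\Eb\ge c(bp^2-1)/\ln(3MT)$ for quantised variables.
\end{theorem}

In section~\ref{hebb} the first moments of the functions $\varphi^\mu_T-1$ were seen to add up like the steps of a random walk. We shall obtain a similar cancellation for the functions themselves, in a norm that controls all threshold units at once and whose properties do not depend on $N$.

\subsection{A norm on densities}

For $h:\{0,1\}^N\to\mathbb C$ and $\zeta\in\mathbb C^N$ define
\begin{equation}
\tilde h(\zeta)=\Bigl\langle h(x)\prod_j[1+\zeta_j(x_j-a)]\Bigr\rangle,\qquad
\|h\|_\circ=\sup_\zeta\frac{|\tilde h(\zeta)|}{\Lambda(\zeta)},
\end{equation}
where
\[
\ln\Lambda(\zeta)=8\sum_j|\re\zeta_j|+64\sum_j(\im\zeta_j)^2 .
\]
Below, $q\ge2$ is an even integer and $q'=q/(q-1)$. The symbol $\|\cdot\|_r$ denotes the $L^r$ norm, of a random variable or of a function of a fresh pattern. The next three lemmas are proved in appendices \ref{app-ext}, \ref{app-mom} and \ref{app-thr}.

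\begin{lemma}
\label{l-ext}
For each $q$ there is a random vector $Y\in\mathbb C^N$ such that, for all $h$,
\[
\|h\|_\circ\le\|\tilde h(Y)\|_q\le\|h\|_{q'} .
\]
\end{lemma}

\begin{lemma}
\label{l-mom}
Let $q\le p$. If real random variables $Z_1,\dots,Z_p$ satisfy $\|Z_\mu\|_q\le1$, and \eqref{orth} holds for all sets $P$ of size $q$, then $\|\sum_\mu Z_\mu\|_q\le72\sqrt{qp}$.
\end{lemma}

\begin{lemma}
\label{l-thr}
There is a $K=K(a,\epsilon,k)\ge1$ with the following property. For every $N$ and every set $\mathcal A\subseteq\{0,1\}^N$ whose indicator is a Boolean function of $k$ threshold units, there is a real function $f$ with
\[
|f|\le K,\qquad f\le\ind_{\mathcal A},\qquad\av f\ge\av{\ind_{\mathcal A}}-\epsilon/3,\qquad
|\av{hf}|\le K\|h\|_\circ\ \text{ for all }h .
\]
\end{lemma}

\subsection{Removal of the peaks of a density}

A bound on $I_\mu$ does not control $\|\varphi^\mu_T\|_{q'}$, because the density may have rare high peaks. We have to remove them without destroying (\ref{orth}). The construction follows the idea of Gundy's decomposition of a martingale \cite{gundy}.

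\begin{lemma}
\label{l-cut}
For each $\mu$ there is a random real function $h_\mu$ such that every $h_\mu(x)$ is the final value of a $\mu$-martingale starting at zero, and
\begin{equation}
\label{cut}
\Ex\|h_\mu\|_{q'}^q\le11^q,\qquad
\Ex\|\varphi^\mu_T-1-h_\mu\|_1\le\frac{6(I_\mu+1)}{q}.
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $\mu$ from $\varphi$ and put $B=e^q$. Let $\tau(x)$ be the first time at which $\varphi_t(x)\ge B$, or $\infty$ if there is none. Then
\[
g_t(x)=\min\{\varphi_{\min(t,\tau(x))}(x),B\}
\]
is a supermartingale with values in $[0,B]$. Define $A_0=0$ and $A_t-A_{t-1}=g_{t-1}-\Ex[g_t\mid R_{t-1}]\ge0$. For each $x$, the sum $\chi_t=g_t+A_t$ is a non-negative $\mu$-martingale starting at $1$. Its increments satisfy
\[
\Ex(\chi_t-\chi_{t-1})^2=\Ex g_t^2-\Ex(g_{t-1}-A_t+A_{t-1})^2
\le\Ex g_t^2-\Ex g_{t-1}^2+2B\,\Ex(A_t-A_{t-1}).
\]
Summation gives
\begin{equation}
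\label{chi2}
\Ex\chi_T^2\le\Ex g_T^2+2B\,\Ex A_T\le2B .
\end{equation}

Let $\delta=\Ex\av{\varphi_T\ind_{\tau\le T}}$, which is the probability that $\tau(\xi^\mu)\le T$. If $\xi^\mu$ is replaced by a pattern independent of the record, this probability is at most $1/B$, by the maximal inequality for martingales. The data-processing inequality for this event gives $I_\mu\ge\delta\ln B-\ln2$. Thus $\delta\le(I_\mu+1)/q$.

The quantity
\[
F_t=\av{\chi_t-\varphi_t\ind_{\tau>t}}=\av{B\ind_{\tau\le t}+A_t}
\]
starts at zero, does not decrease, and has $\Ex F_T=\delta$. Stop the whole function $\chi_t$ at the first time at which $F_t>1$, and call its final value $\psi$. Such a time exists with probability at most $\delta$. Before it, $\av{\chi_t}\le1+F_t\le2$. One step increases $\chi(x)$ by at most $\varphi_t(x)$, so $\av\psi\le3$ always. Distinguishing whether or not we have stopped, we get
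\[
\Ex\|\psi-\varphi_T\|_1\le4\delta+\Ex\bigl[F_T+\av{\varphi_T\ind_{\tau\le T}}\bigr]=6\delta .
\]
This is the second inequality in (\ref{cut}) for $h_\mu=\psi-1$.

Finally $\|h_\mu\|_1\le4$, and $\Ex\|h_\mu\|_2^2\le2e^q$ by (\ref{chi2}), since stopping does not increase the second moment of a martingale. H\"older's inequality $\|h\|_{q'}^q\le\|h\|_1^{q-2}\|h\|_2^2$ gives the first inequality, because $4e<11$.
\end{proof}

\subsection{Proof of the quadratic law}

Let $q\le p$, fix a set $P$ of pattern indices, and put $H=\sum_{\mu\in P}h_\mu$. Take $Y$ from lemma~\ref{l-ext}, independent of everything else. For each value of $Y$, the real parts of the numbers $\tilde h_\mu(Y)$ are final values of $\mu$-martingales starting at zero, so they satisfy (\ref{orth}). The same holds for the imaginary parts. By lemmas \ref{l-ext} and \ref{l-cut}, their $L^q$ norms, over the record and $Y$ jointly, are at most $11$. We apply lemma~\ref{l-mom} to both parts, with zeros for $\mu\notin P$, and then the first inequality of lemma~\ref{l-ext}. This yields
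\begin{equation}
\label{cancel}
\Ex\|H\|_\circ\le\bigl(\Ex|\tilde H(Y)|^q\bigr)^{1/q}\le1600\sqrt{qp}.
\end{equation}

Let $\mathcal A$ be a set as in lemma~\ref{l-thr} that is determined by the record, and let $f$ be the corresponding function. Then
\begin{align}
\Ex\sum_{\mu\in P}\ind_{\mathcal A}(\xi^\mu)
&\ge\Ex\sum_{\mu\in P}\av{\varphi^\mu_Tf}\nonumber\\
&=|P|\,\Ex\av f+\Ex\av{Hf}+\sum_{\mu\in P}\Ex\av{(\varphi^\mu_T-1-h_\mu)f}\nonumber\\
&\ge|P|\Bigl(\Ex\av{\ind_{\mathcal A}}-\frac\epsilon3\Bigr)-1600K\sqrt{qp}-\frac{6K}{q}\sum_{\mu\in P}(I_\mu+1).
\end{align}
We use this twice: for the negative targets with the set on which the neuron fires, and for the positive targets with the complement of that set. The left-hand sides add up to the mean number of errors. The two values of $\Ex\av{\ind_{\mathcal A}}$ add up to $1$. The mean number of errors is therefore at least
\begin{equation}
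\label{errors}
\min(p_+,p_-)-\frac{\epsilon p}{3}-3200K\sqrt{qp}-\frac{6K(I+p)}{q}.
\end{equation}

Put $\eta=(\epsilon/9600K)^2$ and $b=\epsilon\eta/72K$. For $p\ge1/b$ there is an even $q$ between $\eta p/2$ and $\eta p$. If $I\le bp^2$, each of the last two terms in (\ref{errors}) is then at most $\epsilon p/3$ in absolute value. This proves the information bound of theorem~\ref{th-main}. The energy bounds follow from (\ref{EI-noisy}) and (\ref{EI-quant}).

Some restriction on the read-out is necessary. With high probability $O(\ln p)$ inputs already distinguish all patterns, and a look-up table on these inputs needs only $I=O(p\ln p)$. No restriction on the hidden variables is necessary. In particular, a synaptic cache \cite{li} can move the changes to a cheaper substrate, but the changes of the cache count towards the bound like any others.

\section{Error-free storage}
\label{upper}

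We now show that the bounds of theorem~\ref{th-main} have the right order. From here on, implied constants may depend on $a$.

\begin{theorem}
\label{th-upper}
There is a $C=C(a)$ such that the following holds for $N\ge n=\lceil Cp\rceil$, threshold $\theta=0$, arbitrary targets and large $p$. With probability $1-O(1/p)$, all stability coefficients can be made positive
\begin{enumerate}
\item[(i)] by the Hebb rule \eqref{gated} with quantised weights, with $\Eb=O(cp^2)$;
\item[(ii)] by the same rule with noisy weights and one noisy auxiliary variable, with $\Eb=O(c\sigma^2p^2)$;
\item[(iii)] by a non-local rule with quantised variables and $M,T\le p^3$, with $\Eb=O(cp^2/\ln p)$.
\end{enumerate}
\end{theorem}

Only the first $n$ synapses are used. Let $X$ be the $p\times n$ matrix of their inputs, $X_0$ the matrix with entries $\xi^\mu_j-a$, and $\ind$ the vector of $n$ ones. For a unit vector $v\in\mathbb R^p$, projection orthogonal to $\ind$ gives
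\[
|X^{\sf T}v|^2\ge|X_0^{\sf T}v|^2-|X_0\ind|^2/n .
\]
Two standard estimates \cite{vershynin} hold outside an event whose probability is exponentially small in $p$. The bound on the singular values of a matrix with independent sub-Gaussian entries gives $|X_0^{\sf T}v|\ge\sqrt{a(1-a)n}-O(\sqrt p)$ for all unit $v$. Bernstein's inequality, applied to $p$ independent terms of mean $a(1-a)$, gives $|X_0\ind|^2/n\le p$. For large $C$ the eigenvalues of $XX^{\sf T}$ are then at least $a(1-a)n/2$. The pseudo-inverse provides a vector $w^*$ with
\begin{equation}
\label{wstar}
w^*\cdot\xi^\mu=ns_\mu\ \text{ for all }\mu,\qquad|w^*|^2\le Dnp,\qquad D=\frac{2}{a(1-a)} .
\end{equation}
The energies below are always bounded by a power of $p$, so the exceptional event is negligible in their means.

\paragraph{Quantised weights}
Start from $w=0$, present the patterns cyclically, and put
\begin{equation}
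\label{gated}
\Delta w_j=s_\mu\xi^\mu_j\ \text{ if }\gamma^\mu\le n/4,\qquad\Delta w_j=0\ \text{ otherwise}.
\end{equation}
This is the asymmetric Hebb rule of \cite{hvl}, switched on as in the perceptron, and Novikoff's argument \cite{novikoff} applies. An update changes $|w-w^*|^2$ by $2(\gamma^\mu-n)+|\xi^\mu|^2\le-n/2$. There are thus at most $2Dp$ updates, each of cost at most $cn$. After $\lceil2Dp\rceil+1$ cycles one cycle has passed without an update, so all $\gamma^\mu$ exceed $n/4$. This proves (i).

\paragraph{Noisy weights}
Measure the weights in units of $2\sigma$, so that the noise has variance $1/4$. The decision to make the synapses plastic must be based on the record, so we split each presentation into two steps. In the first, only the auxiliary variable is plastic. It receives $u=10\sigma\sqrt{\ln p}$ if $\gamma^\mu\le n/4$, and $u=0$ otherwise. If its actual change exceeds $5\sigma\sqrt{\ln p}$, the $n$ weights are plastic in the second step and receive the induced changes $s_\mu\xi^\mu_j$. We run $p^2$ cycles.

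A decision is misread with probability at most $p^{-12}$. Except with probability $p^{-9}$, the process thus agrees with an ideal one in which all decisions are read correctly. In the ideal process each update lowers $|w-w^*|^2$, in conditional mean, by at least $n/2-n/4$. Hence the mean number of updates is at most $4Dp$. The probability that every cycle contains an update is at most $4D/p$, and after a cycle without an update all patterns stay stored. In either process a presentation costs at most $c\sigma^2(4n+100\ln p)$, and in the ideal process only updates cost anything. This proves (ii), and with it (\ref{main}).

\paragraph{Copying the patterns}
Multiply $w^*$ by $2\sqrt{(\ln p)/n}$, and round each entry independently to a neighbouring integer without changing its mean. By Hoeffding's inequality, a given stability moves by more than $\sqrt{n\ln p}$ with probability at most $2p^{-2}$. Hence some integer vector $w$ stores all patterns and has
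\begin{equation}
\label{short}
\sum_j|w_j|\le n+2\sqrt{Dnp\ln p}=O\bigl(p\sqrt{\ln p}\bigr).
\end{equation}
Now cut each row of $X$ into blocks of at most $\lfloor\log_2p\rfloor$ bits, and reserve $p$ variables for each block. Record the block by changing one of these variables by one unit. This copies $X$ with $O(p^2/\ln p)$ changes. Then compute a vector as in (\ref{short}) from the copy, if one exists, and write it in unit steps. This proves (iii).

Thus a solution lies within $O(p\sqrt{\ln p})$ quanta of the blank state. Yet, for balanced targets and polynomial $M$ and $T$, no rule can reach one at a smaller order of cost than that of copying the matrix $X$.

\section{Local versus non-local learning}
\label{local}

Consider an attractor network of $N$ neurons without self-connections, in which every neuron has at least $\lceil Cp\rceil$ inputs. The network may be diluted in any way that is independent of the patterns. It has to make $p$ random patterns fixed points, with probability tending to one as $p\to\infty$. We take quantised variables and a prescribed order of presentation. The numbers of neurons, variables and steps are bounded by a fixed power of $p$.

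Suppose first that each neuron changes its variables on the basis of its own record and the pattern presented. The targets $s_\mu=2\xi^\mu_i-1$ of neuron $i$ are independent of the activities of the other neurons. Conditionally on them, the neuron runs a learning process in the sense of section~\ref{model}. With probability tending to one the targets are such that $\min(p_+,p_-)\ge ap/2$, while the conditional mean number of errors is below $ap/4$. Theorem~\ref{th-main}, with $\epsilon=a/4$, applies to every neuron and gives
\begin{equation}
\label{net-local}
\Eb_{\rm network}\ge{\rm const}\cdot c\,\frac{Np^2}{\ln p}.
\end{equation}

Suppose next that all neurons may consult a common store. Copying the patterns into it takes at most $Np$ changes, after which every neuron writes weights as in (\ref{short}). The exceptional events have exponentially small probability, so this works for all neurons at once, and
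\begin{equation}
\Eb_{\rm network}=O\bigl(cNp\sqrt{\ln p}\bigr).
\end{equation}

Learning neuron by neuron is therefore more expensive by a factor of order at least $p/(\ln p)^{3/2}$. Locality \emph{within} a neuron, which was examined numerically in \cite{hvl}, is cheap in comparison. By theorems \ref{th-main} and \ref{th-upper}, the rule (\ref{gated}) is within a constant factor of the best non-local rule for noisy variables, and within a factor $O(\ln p)$ for quantised variables.

Rules that use the potential of the pre-synaptic neuron, in addition to its activity, pass information about old patterns from one neuron to another. The bound (\ref{net-local}) does not cover them.

\section{Summary}

A threshold neuron that sees $p$ random patterns one at a time cannot beat a constant response by a fixed fraction of them unless its history contains of the order of $p^2$ bits about these patterns. This forces an energy of order $p^2$ for noisy variables with quadratic cost, and of order $p^2/\ln p$ for polynomially many quantised variables and steps. With enough synapses both orders suffice for error-free storage, the first by means of a Hebb rule.

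For a prescribed mean stability, balanced targets and $N\gg p$, Hebb rules minimise the information with the exact constant. For unbiased patterns and noisy variables they also minimise the energy. In these cases the principle of economy proposed in \cite{hvl} for a single step leads to Hebb's rule when it is applied to the whole learning process and to all competing rules. The best constant for error-free storage remains undetermined.

\appendix

\section{Proof of lemma \ref{l-ext}}
\label{app-ext}

The argument is modelled on Beckner's proof of the sharp Hausdorff--Young inequality \cite{beckner}. A real component is added to $Y$ in order to handle biased patterns and large weights. Let
\[
Y_j=\frac18\Bigl(\frac{L_j}{q}+\frac{iG_j}{\sqrt q}\Bigr),
\]
where the $L_j$ have density $e^{-|l|}/2$, the $G_j$ are standard Gaussian, and all are independent.

\paragraph{First inequality}
The function $\tilde h$ is affine in each variable, so
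\[
\tilde h(\zeta)=\Ex\,\tilde h(\zeta+Y)=\Ex[\tilde h(Y)\varrho(Y)],
\]
where $\varrho$ is the density of $\zeta+Y$ relative to that of $Y$. It is a product of $2N$ independent factors of mean one. The factor belonging to $\re Y_j$ is at most $\exp(8q|\re\zeta_j|)$. Its $L^{q'}$ norm is at most the $q$th root of this number, since $(q'-1)/q'=1/q$. The factor belonging to $\im Y_j$ has $L^{q'}$ norm $\exp[32q(\im\zeta_j)^2/(q-1)]$. Hence $\|\varrho\|_{q'}\le\Lambda(\zeta)$, and H\"older's inequality gives the claim.

\paragraph{Second inequality}
Since $q'\le q$, a tensor product of contractions from $L^{q'}$ to $L^q$ is a contraction, by Minkowski's integral inequality \cite{beckner}. We may therefore take $N=1$, so that $\tilde h(\zeta)=\alpha+\beta\zeta$.

Let $y=\pm1$ be a random sign with $\Ex[y\mid x]=x-a$. It is uniformly distributed, and $\Ex[h(x)\mid y]=\alpha+\beta y$. Conditional expectation contracts $L^{q'}$, so it suffices to show that
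\begin{equation}
\label{twopoint}
\|\alpha+\beta Y\|_q\le\|\alpha+\beta y\|_{q'}\qquad(\alpha,\beta\in\mathbb C).
\end{equation}
We have $\|L\|_q\le q$ and $\|G\|_q\le\sqrt q$, so $\|Y\|_q\le1/4$. If $|\beta|\ge2|\alpha|$, the left-hand side is at most $|\beta|=|\Ex\,y(\alpha+\beta y)|$, and (\ref{twopoint}) follows.

Otherwise we normalise to $\alpha=1$ and $\beta=u+iv$ with $|\beta|<2$. Put $d=u^2/q+v^2<4$. We use the reverse Minkowski inequality in $L^{q'/2}$, followed by Bonami's inequality $\|1+uy\|_{q'}^2\ge1+(q'-1)u^2$ \cite{bonami}. This gives
\begin{equation}
\label{rhs}
\|1+\beta y\|_{q'}^2\ge\|1+uy\|_{q'}^2+v^2\ge1+d\ge e^{2d/5}.
\end{equation}

On the other side, $1+\beta Y$ is the average of $1+\beta L/4q$ and $1+i\beta G/4\sqrt q$. Put $r=|\beta|/4<1/2$. Because $q$ is even and all moments of $L$ are non-negative, expansion in powers of $L$ gives
\[
\Ex\Bigl|1+\frac{\beta L}{4q}\Bigr|^q\le\sum_{l\ge0}\frac{r^l\,\Ex L^l}{l!}=\frac1{1-r^2}\le e^{2r^2}.
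\]
From $|1+z|\le\exp(\re z+|z|^2/2)$ we get
\[
\Ex\Bigl|1+\frac{i\beta G}{4\sqrt q}\Bigr|^q
\le\Ex\,e^{-v\sqrt qG/4+r^2G^2/2}
=\frac{e^{qv^2/[32(1-r^2)]}}{\sqrt{1-r^2}}\le e^{r^2+qv^2/24}.
\]
Hence $\|1+\beta Y\|_q\le\exp(2r^2/q+v^2/24)\le e^{d/8}$. Comparison with (\ref{rhs}) proves (\ref{twopoint}).

\section{Proof of lemma \ref{l-mom}}
\label{app-mom}

Gressman, Pierce, Roos and Yung \cite{gpry} derived moment bounds from (\ref{orth}) by means of a pointwise inequality. We follow that strategy, with a pointwise inequality that gives the dependence on $q$ needed here.

For real numbers $Z_1,\dots,Z_p$, let $e_j$ be their $j$th elementary symmetric polynomial, and put
\[
S=\sum_\mu Z_\mu,\qquad V^2=\sum_\mu Z_\mu^2,\qquad W=\max_\mu|Z_\mu|,\qquad U=3\sqrt q\,V+4qW .
\]
We claim that
\begin{equation}
\label{pointwise}
(S/2)^q\le q!\,e_q+(4U)^q .
\end{equation}
We may assume $U>0$ and, since $q$ is even, $S\ge0$.

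Suppose $S\ge U$. We show by induction that $je_j\ge Se_{j-1}/2>0$ for $j\le q$. Newton's identity reads
\[
je_j=Se_{j-1}+\sum_{l=2}^j(-1)^{l-1}e_{j-l}\sum_\mu Z_\mu^l .
\]
The induction hypothesis gives $0<e_{j-l}\le(2q/S)^{l-1}e_{j-1}$. Moreover $|\sum_\mu Z_\mu^l|\le V^2W^{l-2}$ and $2qW/S\le1/2$. The sum over $l$ is therefore at most $4qV^2e_{j-1}/S\le\frac49Se_{j-1}$ in absolute value. This completes the induction and gives $q!\,e_q\ge(S/2)^q$.

Suppose $S<U$. On the circle $|z|=q/U$ we have
\[
\Bigl|\prod_\mu(1+zZ_\mu)\Bigr|\le e^{|z|S+|z|^2V^2/2}\le e^{19q/18}\le3^q .
\]
Cauchy's estimate gives $q!\,|e_q|\le(3U)^q$, and (\ref{pointwise}) follows again.

For the random variables of the lemma $\Ex e_q=0$, so $\|S\|_q\le8\|U\|_q$. Also $\|V\|_q\le\sqrt p$ and $\|W\|_q\le p^{1/q}$. The logarithm of $\sqrt q\,p^{1/q}$ is convex in $\ln q$. Inspection of $q=2$ and $q=p$ then shows that $\sqrt q\,p^{1/q}\le\frac32\sqrt p$. Hence $\|U\|_q\le9\sqrt{qp}$, which proves the lemma.

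\section{Proof of lemma \ref{l-thr}}
\label{app-thr}

Call a function \emph{elementary of size $n$} if it has the form
\[
\ind\{x_j=y_j\text{ for all }j\in J\}\,e^{i\omega\cdot x},\qquad|J|\le n,\quad\omega\in\mathbb R^N,\quad|\omega|^2\le n .
\]
A \emph{mixture of size $n$} is an integral of such functions against a complex measure of total variation at most $n$. Sums and products of a bounded number of mixtures of bounded size are again mixtures of bounded size.

\paragraph{Mixtures are controlled by the norm}
In an elementary function, add to $J$ the at most $4n$ indices with $|\omega_j|>1/2$, and sum over the values of the new coordinates. This gives at most $2^{4n}$ terms of the form $\prod_j\alpha_j[1+\zeta_j(x_j-a)]$ with $|\alpha_j|\le1$.

For $j$ in the enlarged set, $\zeta_j$ equals $1/a$ or $-1/(1-a)$. For the other $j$, put $\beta=e^{i\omega_j}-1$. Then $\alpha_j=1+a\beta$ and $\zeta_j=\beta/\alpha_j$, with $|\alpha_j|\ge1/2$. Since $\re\beta=-|\beta|^2/2$,
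\[
|\zeta_j|\le2|\omega_j|,\qquad|\re\zeta_j|=(\tfrac12-a)\frac{|\beta|^2}{|\alpha_j|^2}\le2\omega_j^2 .
\]
Thus $\ln\Lambda(\zeta)\le40n/a+272n$. Every mixture $f$ of size $n$ therefore satisfies $|\av{hf}|\le K(a,n)\|h\|_\circ$ for all $h$, with a constant independent of $N$.

\paragraph{One threshold unit}
Let $\mathcal A$ be the set $\{w\cdot x>\theta\}$ or its complement, and let $0<\delta<1$. We construct functions $g$ and $f_0$ with values in $[0,1]$ such that
\begin{equation}
\label{one-unit}
g\le\ind_{\mathcal A},\qquad\av{\ind_{\mathcal A}-g}=O(\delta),\qquad|f_0-g|\le\delta,
\end{equation}
and $f_0$ is a mixture whose size depends only on $\delta$.

As is usual for threshold functions \cite{dgjsv}, we treat the large weights separately. Let $J$ contain the indices of the $\ell=\lceil\delta^{-2}\rceil$ largest $|w_j|$, or all indices if $N\le\ell$. Let $v$ be $w$ with these entries set to zero. If $v=0$, take $f_0=g=\ind_{\mathcal A}$. Otherwise rescale $w$ and $\theta$ so that $|v|=1$. For a fresh pattern we then have
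\begin{equation}
\label{anti}
\Pr(|w\cdot x-\theta|\le\delta)=O(\delta).
\end{equation}
Indeed, suppose that $|w_j|>2\delta$ for all $j\in J$. Each of the $\ell$ terms $w_jx_j$ with $j\in J$ then gives probability at most $1-a$ to any interval of length $2\delta$. The Kolmogorov--Rogozin inequality \cite{petrov} bounds the corresponding probability for their sum by a constant times $(a\ell)^{-1/2}$. In the opposite case all $|v_j|\le2\delta$. The Berry--Esseen theorem \cite{petrov} then puts the distribution function of $v\cdot x$ within $O(\delta)$ of a Gaussian one with variance $a(1-a)$. In both cases (\ref{anti}) follows by conditioning on the remaining coordinates.

Put $y=\sum_jv_j(x_j-a)$. For each of the $2^\ell$ values of the coordinates in $J$, the condition $x\in\mathcal A$ says that $y$ lies in a half-line $\mathcal H$. Define
\[
g=\min\bigl\{1,\ {\rm dist}(y,\mathbb R\setminus\mathcal H)/\delta,\ \max(0,1+1/\delta-|y|)\bigr\}.
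\]
By (\ref{anti}) and Chebyshev's inequality, $g$ has the first two properties in (\ref{one-unit}). As a function of $y$, it has Lipschitz constant at most $1/\delta$ and vanishes for $|y|\ge1+1/\delta$. Let $f_0$ be its convolution with a Fej\'er kernel. For a bandwidth $\Omega$ depending only on $\delta$ we have $|f_0-g|\le\delta$. Moreover $f_0=\int_{-\Omega}^{\Omega}\nu(t)e^{ity}\,dt$ with $|\nu(t)|\le1+1/\delta$. Summing over the values of the coordinates in $J$ shows that $f_0$ is a mixture of the required size.

\paragraph{Several units}
The set $\mathcal A$ of the lemma is a disjoint union of at most $2^k$ cells. Each cell is an intersection of $k$ sets of the kind just treated. The product of the $k$ functions $g$ lies below the indicator of the cell, and its mean falls short by $O(k\delta)$. The product of the $k$ functions $f_0$ differs from it by at most $k\delta$. Let $f$ be the sum of the latter products over the cells, minus $2^kk\delta$. Then $f\le\ind_{\mathcal A}$ and $\av{\ind_{\mathcal A}-f}=O(2^kk\delta)$. Furthermore, $f$ is a mixture whose size, and hence whose maximum modulus, is bounded in terms of $\delta$ and $k$. Choosing $\delta$ small in terms of $a$, $\epsilon$ and $k$ proves the lemma.

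\end{document}
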